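# Faithful Linear Explanations of Label Distributions Cannot Be Uniformly Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation for label distribution learning (LDL) replaces a black box by a linear surrogate with one attribution for each feature and label. The known stability bound for such explanations grows exponentially with the number of features. We ask whether any method that recovers linear black boxes can be stable with no dependence on the dimensions, when surrogates are compared through their predictions. In total variation, the answer is no. If a method explains every $\delta$-nearly linear model to a fixed accuracy, then in high dimension there are arbitrarily close black boxes whose explanations are $\delta/25$ apart. We show that the best possible stability at perturbation size $\epsilon$ is $\Theta(\delta+\sqrt\epsilon)$. The obstruction needs both many features and many labels, and it disappears in every $\ell_p$ distance with $p>1$. The same argument shows that the unit ball of the bounded operators on Hilbert space is not an absolute uniform retract.

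## 1. Introduction

An LDL model assigns to each instance a probability vector over $r$ labels (Geng, 2016). Jia, Li, Lu and Li (2025) introduced LIMEFLDL to explain such models. It masks $f$ interpretable features and fits an affine surrogate whose predictions are constrained to be label distributions. They measure fidelity by comparing predicted distributions, using Chebyshev distance, intersection similarity and KL divergence, among other metrics. They also give a stability theorem: black boxes whose outputs differ by at most $\epsilon$ receive nearby attribution matrices. The bound contains the factor $2^f\sqrt r$.

Could a better algorithm remove the dependence on dimension altogether? Three points make this question delicate. (1) A constant explanation is perfectly stable, so some fidelity must be required. We ask only that linear or nearly linear black boxes be explained correctly. (2) A change of Frobenius norm $f^{-1/2}$ in the attribution matrix can move the prediction at the explained instance by a constant. We therefore compare surrogates as we compare black boxes, by their largest disagreement over masks. (3) Nonlinear methods are allowed, so lower bounds for least squares or for linear projections do not settle the matter.

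The answer turns out to depend on which fidelity metric is used. Our contributions are the following.

- We prove that no faithful explainer has dimension-free stability under intersection similarity, and we determine the optimal trade-off up to absolute constants. The lower bound allows nonlinear methods, randomized methods and unlimited queries. It extends to KL divergence.
- We classify exactly when dimension-free stability is possible in the $\ell_p$ distances. In particular, it is possible under Chebyshev distance, with all label distribution constraints satisfied.

## 2. Related Works

**Stability and limits of explanations.** LIME is due to Ribeiro et al. (2016). Han et al. (2022) proposed that an explainer should recover any black box in the surrogate class, and we adopt this principle. Lin et al. (2023) bound the sensitivity of removal-based attributions to model perturbations. Existing impossibility theorems concern complete and linear attribution rules (Bilodeau et al., 2024), recourse (Fokkema et al., 2023), rankings under collinearity (Caraker et al., 2026), and the Shapley axioms for vector outputs (Biccari et al., 2026). Our lower bound assumes only fidelity on nearly linear models.

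**Nonlinear retractions.** An explainer that recovers linear models and respects the label constraints is a retraction onto the set of those models. Single-label surrogates form an $\ell_1$ space. The unit ball of that space has a dimension-free Hölder retraction, by the map of Mazur (1929) and the extension theorem of Minty (1970). It is now known that $\ell_1$ even has metric Markov cotype two (OpenAI, 2026; see also the announcement of work by Mendel and Naor in Naor, 2026). With many labels, the relevant norm becomes the $\ell_\infty\to\ell_1$ norm of the attribution matrix, and our theorem shows that the positive theory fails there.

The closest negative result is due to Kalton (2012), who constructed a subspace of $L_1$ whose ball is not an absolute uniform retract. Mendel and Naor (2013) made it quantitative. Such a failure does not pass from a subspace to a larger space, so these examples do not decide our question.

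Our construction borrows two ideas. The first is that the parent operator of a tree changes little when the root moves (Pytlik and Szwarc, 1986; Bożejko and Fendler, 1991). The second is that flows with uniformly positive divergence exist on regular trees but not on finite graphs (Block and Weinberger, 1992).

## 3. Limits of Stable Interpretation

### 3.1. Problem formulation

Let $f\ge1$ and $r\ge2$. We code masks as $x\in\{\pm1\}^f$, where the all-ones mask is the instance being explained. A *black box* is any map $F$ from masks to the simplex $\Delta_r$. A *surrogate* is an affine map $G(x)=b+Ax$, and $a_k$ denotes row $k$ of its attribution matrix $A$.

A surrogate is *valid* if it is also a black box. Equivalently,
$$\sum_k b_k=1,\qquad \sum_k a_k=0,\qquad \|a_k\|_1\le b_k\quad\text{for all }k. \tag{1}$$
These are the LIMEFLDL constraints, imposed at every mask. Let $\mathcal V$ be the compact convex set of valid surrogates. For black boxes and surrogates alike, put
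$$d_p(F,F')=\max_x\|F(x)-F'(x)\|_p .$$
For label distributions, $d_\infty$ is the worst Chebyshev distance. The quantity $d_1/2$ is the worst total variation distance, which equals one minus the worst intersection similarity.

**Definition 3.1.** An *explainer* is any map $\Phi$ from black boxes to surrogates. It is

- *valid* if its values lie in $\mathcal V$;
- *exact* if $\Phi(G)=G$ for all $G\in\mathcal V$;
- *$\delta$-faithful* if $d_1(\Phi(F),G)\le 1/100$ whenever $G\in\mathcal V$ and $d_1(F,G)\le\delta$.

Its *stability modulus* is
$$\omega_p(\Phi;\epsilon)=\sup\{d_p(\Phi(P),\Phi(Q)):d_p(P,Q)\le\epsilon\}.$$

Faithfulness is a weak requirement, since $\delta$ may be far smaller than $1/100$. Any exact explainer with $\omega_1(\Phi;\delta)\le1/100$ is $\delta$-faithful.

### 3.2. Main results

The proofs for this section are in Appendix A.

**Theorem 3.2 (Instability).** *Let $\delta,\epsilon\in(0,1]$ and $\min(f,r)\ge\exp\big((2/\delta)^{60/\epsilon^2}\big)$. Every $\delta$-faithful explainer, valid or not, satisfies*
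$$\omega_1(\Phi;\epsilon)\ge\delta/25 .$$

The right side does not depend on $\epsilon$. As the dimensions grow, a jump of fixed size occurs between closer and closer black boxes.

To prove this, we place one black box at each vertex of a regular graph with no short cycles. Its nearby linear model encodes an orientation of the surrounding tree away from that vertex. Faithfulness forces each explanation to report a large net outflow at its own vertex. Stability forces the two endpoints of an edge to nearly agree about the flow on that edge. These demands conflict, because the net outflows of a flow on a finite graph sum to zero.

The size of the jump is optimal, and the full trade-off is as follows.

**Theorem 3.3 (Optimal stability).** *For $0\le\delta\le1/200$ and $0<\epsilon\le1$,*
$$\frac{\delta+\sqrt\epsilon}{225}\ \le\ \sup_{f,r}\ \inf_\Phi\ \omega_1(\Phi;\epsilon)\ \le\ 7(\delta+\sqrt\epsilon),$$
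*where the infimum is over exact $\delta$-faithful explainers. The same bounds hold if validity is also required.*

Thus an exact explainer can be tuned to any single perturbation size, although Theorem 3.2 rules out serving all sizes at once.

### 3.3. Analysis of the stable regimes

**Theorem 3.4 (Stable explainers).** *For all $f$ and $r$, each of the following bounds is satisfied by some exact valid explainer, simultaneously for all $\epsilon\in(0,1]$:*

*(a)* $\omega_\infty(\Phi;\epsilon)\le120\sqrt\epsilon$;

*(b)* $\omega_1(\Phi;\epsilon)\le(4f+2)\epsilon$;

*(c)* $\omega_1(\Phi;\epsilon)\le7(\epsilon\ln(2fr))^{1/3}$.

*The explainer in (c) is also $1/300$-faithful.*

For two labels, a bound of the form (a) follows directly from the results of Mazur and Minty. What is new in (a) is that the coupling constraints (1) can be restored at a cost independent of $r$.

**Corollary 3.5 (Classification).** *Let $p\in[1,\infty]$ and let $\mathcal D$ be a nonempty set of pairs $(f,r)$. Exact explainers $\Phi_{f,r}$ with*
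$$\lim_{\epsilon\to0}\ \sup_{(f,r)\in\mathcal D}\omega_p(\Phi_{f,r};\epsilon)=0$$
*exist if and only if $p>1$ or $\min(f,r)$ is bounded on $\mathcal D$. When they exist, they can be chosen valid.*

### 3.4. Further properties of the obstruction

The first property covers sampling methods, including LIMEFLDL and parallel LIME with any kernel or sample size.

**Property 3.6.** Take the dimensions of Theorem 3.2. Suppose a randomized explainer has integrable coefficients, and $\mathbb E\,d_1(\Phi(F),G)\le1/100$ whenever $G\in\mathcal V$ and $d_1(F,G)\le\delta$. Then some $P,Q$ with $d_1(P,Q)\le\epsilon$ satisfy $\mathbb E\,d_1(\Phi(P),\Phi(Q))\ge\delta/25$, however the two runs are coupled.

**Property 3.7.** For valid explainers, Theorem 3.2 remains true if $d_1(F,F')$ is replaced throughout by $\max_x\sqrt{2\,\mathrm{KL}(F(x)\|F'(x))}$.

A metric space is an *absolute uniform retract* if every metric space containing it retracts onto it by a uniformly continuous map. We are not aware of an earlier proof of the next statement.

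**Property 3.8.** With the operator norm, neither the unit ball of the bounded operators on $\ell_2$ nor that of the compact operators is an absolute uniform retract.

## 4. Conclusions

Linear explanations of label distributions face a conflict between fidelity and stability that does not arise for a bounded number of labels. Under intersection similarity, the optimal dimension-free stability is $\Theta(\delta+\sqrt\epsilon)$. Under Chebyshev distance, the conflict disappears.

**Limitations.** These are worst-case results. Our explainers use all masks and are not claimed to be efficient. For fixed $\delta$, the dimensions in Theorem 3.2 are doubly exponential in $\epsilon^{-2}$. For small fixed $\delta$, Theorem 3.4(c) shows that $fr$ must be at least exponential in $1/\epsilon$. We leave this gap open.

# A. Proofs

### A.1. Results used

**Extension (Minty, 1970).** Let $U$ map a subset of a metric space $(X,d)$ into a Hilbert space, with $\|U(s)-U(t)\|^2\le d(s,t)$. Then $U$ extends to $X$ with the same inequality.

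**Girth (Erdős and Sachs, 1963).** For $N,g\ge3$, there is a connected $N$-regular graph of girth at least $g$ with at most $N^g$ vertices.

**Grothendieck's inequality (with the constant from Krivine, 1979, rounded up).** Suppose a real matrix satisfies $|\sum c_{kj}t_ks_j|\le1$ for all $t_k,s_j\in[-1,1]$. Then $|\sum c_{kj}\langle t_k,s_j\rangle|\le2$ for all vectors $t_k,s_j$ in a Euclidean unit ball.

### A.2. Matrices on a graph of large girth

Fix integers $N\ge3$ and $R\ge1$. Let $H$ be a connected $N$-regular graph of girth at least $4R+2$, with $n\le N^{4R+2}$ vertices. Write $u\sim v$ for adjacency, and put $\tau=1/(2\sqrt N)$. For each vertex $z$, define an $n\times n$ matrix by
$$T_z(u,v)=\tau\Big(1-\frac{\operatorname{dist}(z,u)}R\Big)_+$$
if $u\sim v$ and $\operatorname{dist}(z,v)=\operatorname{dist}(z,u)+1$, and by $T_z(u,v)=0$ otherwise. In particular,
$$T_z(z,v)=\tau,\qquad T_z(v,z)=0\qquad(v\sim z). \tag{2}$$

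**Lemma A.1.** *In operator norm, $\|T_z\|\le1/2$. If $t=\operatorname{dist}(z,w)$, then*
$$\|T_z-T_w\|\le\frac1{\sqrt N}+\frac tR,\qquad \|T_z-T_w\|^2\le\frac2N+\frac tR .$$

*Proof.* The ball of radius $2R$ around $z$ induces a tree. The rows of $T_z$ therefore have disjoint supports. Each row has norm at most $\tau\sqrt N=1/2$, so $\|T_z\|\le1/2$. This also proves both inequalities when $t\ge R$.

Suppose $t<R$. Every path from $w$ of length at most $R$ lies in the same tree. For $y\in\{z,w\}$, let $O_y(u,v)$ indicate that $v$ is a child of $u$ when this tree is rooted at $y$. Let $X_y$ be diagonal with entries $(1-\operatorname{dist}(y,u)/R)_+$. Then
$$T_y=\tau X_yO_y,\qquad \|O_y\|\le\sqrt N,\qquad \|X_y\|\le1,\qquad \|X_z-X_w\|\le t/R .$$

Moving the root reverses only the edges on the path from $z$ to $w$. Each row and column of $O_z-O_w$ thus has at most two nonzero entries, all equal to $\pm1$. Hence $\|O_z-O_w\|\le2$, and
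$$\|T_z-T_w\|\le \frac t{2R}+\frac1{\sqrt N}.$$
This implies both claims. ∎

**Lemma A.2.** *Suppose real matrices $S_z$, one for each vertex, satisfy*
$$\sum_{v\sim z}\big(S_z(z,v)-S_z(v,z)\big)\ge\alpha\qquad\text{for all }z.$$
*Then $S_z(z,v)-S_v(z,v)\ge\alpha/N$ for some $z\sim v$.*

*Proof.* Sum over $z$, and exchange the names $z$ and $v$ in the subtracted terms. This gives
$$\sum_z\sum_{v\sim z}\big(S_z(z,v)-S_v(z,v)\big)\ge n\alpha .$$
The sum has $nN$ terms. ∎

### A.3. Proof of Theorem 3.2

Take $N=\lceil3/\delta^2\rceil\le4/\delta^2$, $R=\lceil\epsilon^{-2}\rceil$ and $m=500nN$. Let $\Omega=\{\pm1\}^{n\times m}$, with the uniform probability measure. Rows of an element of $\Omega$ are indexed by the vertices of $H$.

The features are the elements $j\in\Omega$. The labels are the pairs $(k,\pm)$ with $k\in\Omega$. We have
$$\ln\ln(2|\Omega|)\le(8R+5)\ln N+6\le60\,\epsilon^{-2}\ln(2/\delta),$$
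so enough features and labels are available. Our black boxes ignore any further features and assign degree zero to any further labels.

**Step 1: valid surrogates.** Let $T$ be an $n\times n$ matrix with $\|T\|\le1/2$, and put $\tilde T=T\otimes I_m$. Take jointly Gaussian vectors $g,g'\in\mathbb R^{n\times m}$, each standard, with cross-covariance $\mathbb E[g'g^\top]=\tilde T$. Define an operator on Gaussian $L^2$ by
$$K_T\varphi(g')=\mathbb E[\varphi(g)\mid g'].$$
It sends $e^{\langle a,\cdot\rangle-\|a\|^2/2}$ to $e^{\langle\tilde Ta,\cdot\rangle-\|\tilde Ta\|^2/2}$. In the orthogonal Hermite decomposition, it therefore acts in degree $\ell$ as $\tilde T^{\otimes\ell}$ on symmetric tensors (Janson, 1997, Chapter 4). Telescoping the tensor powers gives
$$\|K_T-K_{T'}\|\le\sup_{\ell\ge1}\ell\,2^{1-\ell}\,\|T-T'\|=\|T-T'\| .$$

For $T=T_z$, define an operator on $L^2(\Omega)$ by
$$M_zs(k)=\mathbb E[s(\operatorname{sign}g)\mid\operatorname{sign}g'=k].$$
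This is the compression of $K_{T_z}$ to the functions of the coordinate signs, a subspace that does not depend on $z$. By Lemma A.1,
$$\|M_z-M_w\|^2\le\frac2N+\frac{\operatorname{dist}(z,w)}R. \tag{3}$$

For $h:\Omega\to[-1,1]$, define a label distribution by
$$\pi(h)(k,\pm)=\frac{1\pm h(k)/2}{2|\Omega|}.$$
It satisfies $\|\pi(h)-\pi(h')\|_1\le\|h-h'\|_{L^2}$. A mask is a function $x:\Omega\to\{\pm1\}$, so $\|x\|_{L^2}=1$ and $|M_zx|\le1$. Hence
$$G_z(x)=\pi(M_zx)$$
is a valid surrogate.

**Step 2: slowly varying black boxes.** Give each edge of $H$ length $1/R$. Attach to each vertex $z$ a new leaf $z^\circ$ by an edge of length $1/N$, and use the path metric.

Fix a mask $x$. By (3), the map $z^\circ\mapsto M_zx\in L^2(\Omega)$ satisfies the hypothesis of Minty's theorem. Extend it to the vertices of $H$, and clip the resulting functions pointwise to $[-1,1]$. Clipping fixes $M_zx$ and does not increase $L^2$ distances. We obtain functions $h_{z,x}:\Omega\to[-1,1]$ with
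$$\|h_{z,x}-M_zx\|_{L^2}\le N^{-1/2}\le\delta,\qquad \|h_{z,x}-h_{v,x}\|_{L^2}\le R^{-1/2}\le\epsilon\quad(v\sim z). \tag{4}$$
The black boxes $F_z(x)=\pi(h_{z,x})$ therefore satisfy
$$d_1(F_z,G_z)\le\delta,\qquad d_1(F_z,F_v)\le\epsilon\quad(v\sim z). \tag{5}$$

**Step 3: reading a flow from an arbitrary surrogate.** For a surrogate $G=b+Ax$ and functions $t,s$ on $\Omega$ with values in a common Euclidean space, put
$$B_G(t,s)=\sum_{k,j\in\Omega}\big(A_{(k,+),j}-A_{(k,-),j}\big)\langle t(k),s(j)\rangle .$$
For two surrogates, $(A-A')x=\tfrac12[(G-G')(x)-(G-G')(-x)]$. By convexity, $\|(A-A')s\|_1\le d_1(G,G')$ for all $s\in[-1,1]^f$. So for scalar $t,s$ bounded by $1$,
$$|B_G(t,s)-B_{G'}(t,s)|\le d_1(G,G'). \tag{6}$$

Write $j_v\in\{\pm1\}^m$ for row $v$ of $j$. Let $\Omega_0$ consist of those $j$ for which
$$\Big\|\sum_{v\sim z}j_v\Big\|_2^2\le2Nm\qquad\text{for every }z.$$
The square of a sum of $N$ independent signs has mean $N$ and variance at most $2N^2$. Chebyshev's inequality and a union bound give $\mathbb P(\Omega\setminus\Omega_0)\le2n/m=0.004/N$. Define
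$$\xi_v(j)=\mathbf 1_{\Omega_0}(j)\,\frac{j_v}{\sqrt m},\qquad W_G(u,v)=B_G(\xi_u,\xi_v).$$

We need three estimates. First, applying (6) to each of the $m$ coordinates gives
$$|W_G(u,v)-W_{G'}(u,v)|\le d_1(G,G'). \tag{7}$$

Second, define the net outflow
$$\operatorname{out}_z(G)=\sum_{v\sim z}\big(W_G(z,v)-W_G(v,z)\big)=B_G(\xi_z,\zeta_z)-B_G(\zeta_z,\xi_z),$$
where $\zeta_z=\sum_{v\sim z}\xi_v$. Pointwise, $\|\xi_z\|_2\le1$ and $\|\zeta_z\|_2\le\sqrt{2N}$. Grothendieck's inequality and (6) give
$$|\operatorname{out}_z(G)-\operatorname{out}_z(G')|\le4\sqrt{2N}\,d_1(G,G'). \tag{8}$$

Third, $B_{G_z}(t,s)=\tfrac12\mathbb E\langle t(\operatorname{sign}g'),s(\operatorname{sign}g)\rangle$. The signs of standard jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Both sign arrays are uniform on $\Omega$, so
$$\Big|W_{G_z}(u,v)-\frac1\pi\arcsin T_z(u,v)\Big|\le\mathbb P(\Omega\setminus\Omega_0).$$
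Together with (2), this yields
$$\operatorname{out}_z(G_z)\ge\frac{\sqrt N}{2\pi}-0.008\ge0.15\sqrt N. \tag{9}$$

**Step 4: counting.** Let $\Phi$ be $\delta$-faithful. By (5), $d_1(\Phi(F_z),G_z)\le1/100$ for every $z$. By (8) and (9), $\operatorname{out}_z(\Phi(F_z))\ge0.09\sqrt N$.

Apply Lemma A.2 to $S_z=W_{\Phi(F_z)}$, and then apply (7). Some adjacent vertices $z,v$ satisfy
$$d_1(\Phi(F_z),\Phi(F_v))\ge\frac{0.09}{\sqrt N}\ge\frac\delta{25}.$$
Since $d_1(F_z,F_v)\le\epsilon$, the theorem follows. ∎

### A.4. Proof of Theorem 3.3

**Lower bound.** Take $f$ and $r$ large enough for Theorem 3.2 with the parameters $(\sqrt\epsilon,\epsilon)$, and also with $(\delta,\epsilon)$ if $\delta>0$. Let $\Phi$ be exact and $\delta$-faithful, and put $\eta=\omega_1(\Phi;\epsilon)$. Then $\delta\le25\eta$.

Suppose $\eta<\sqrt\epsilon/200$. The black boxes form a convex set, so subdividing segments gives
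$$\omega_1(\Phi;\sqrt\epsilon)\le\lceil\epsilon^{-1/2}\rceil\,\eta<1/100 .$$
Thus $\Phi$ is $\sqrt\epsilon$-faithful. Theorem 3.2 then gives $\eta\ge\sqrt\epsilon/25$, a contradiction. Hence $\sqrt\epsilon\le200\eta$, and $\delta+\sqrt\epsilon\le225\eta$.

**Upper bound.** Let $\nu(F)$ be the $d_1$ distance from $F$ to $\mathcal V$, and choose a nearest point $G_F$. Let $G_0$ be the constant uniform surrogate. With $t=\max(\delta,\sqrt\epsilon)$, set
$$\lambda_F=\min\{1,(2-\nu(F)/t)_+\},\qquad \Phi(F)=\lambda_FG_F+(1-\lambda_F)G_0 .$$
This explainer is exact and valid. If $G\in\mathcal V$ and $d_1(F,G)\le\delta$, then $\lambda_F=1$ and $d_1(\Phi(F),G)\le2\delta\le1/100$.

Now let $d_1(P,Q)\le\epsilon$ with $\lambda_P\le\lambda_Q$, and write
$$\Phi(P)-\Phi(Q)=\lambda_P(G_P-G_Q)+(\lambda_P-\lambda_Q)(G_Q-G_0).$$
The first term vanishes unless $\nu(P),\nu(Q)<2t$, in which case its norm is at most $4t+\epsilon$. The second has norm at most $2\epsilon/t$, because $\nu$ is $1$-Lipschitz. The total is at most $7(\delta+\sqrt\epsilon)$. ∎

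### A.5. Proof of Theorem 3.4

We represent valid surrogates by nonnegative arrays $\theta=(\theta_{kj\pm})$ with rows $\theta_k\in\mathbb R^{2f}$. Let $\mathcal P$ consist of the arrays of total mass $1$ such that $\sum_k\theta_{kj+}=\sum_k\theta_{kj-}$ for every $j$. Define a surrogate $L\theta$ by
$$b_k=\|\theta_k\|_1,\qquad a_{kj}=\theta_{kj+}-\theta_{kj-}.$$
By (1), $L$ maps $\mathcal P$ into $\mathcal V$. It is onto, since $G\in\mathcal V$ has the preimage
$$\theta(G)_{kj\pm}=(\pm a_{kj})_++\tfrac12(b_k-\|a_k\|_1)\mathbf 1_{j=1}.$$
Below, $\Delta$ denotes the difference between the values of a quantity at two inputs.

**Part (a), Step 1: a relaxed explanation.** Let $\mathcal S$ be the set of pairs $(b,\theta)$ with $b\in\Delta_r$, $\theta\ge0$ and
$$\|\theta_k\|_1\le b_k,\qquad 2\sum_j\max_\pm\sum_k\theta_{kj\pm}\le1 . \tag{10}$$
Give $\mathcal S$ the metric $\rho=\max_k\max(|\Delta b_k|,\|\Delta\theta_k\|_1)$.

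For $G\in\mathcal V$, put $Y(G)=(b,y)$ with $y_k=\sqrt{b_k\,\theta(G)_k}$ entrywise. Two valid surrogates have distance
$$d=d_\infty(G,G')=\max_k(|\Delta b_k|+\|\Delta a_k\|_1),$$
so $\|\Delta\theta_k\|_1\le2d$. Using $(\sqrt s-\sqrt t)^2\le|s-t|$, we get
$$\|\Delta Y\|_2^2\le\|\Delta b\|_1\|\Delta b\|_\infty+\sum_k\|\Delta(b_k\theta_k)\|_1\le2d+\sum_k(2b_k+b_k')d=5d .$$
By Minty's theorem, $Y$ extends to all black boxes with $\|\Delta Y\|_2^2\le5d_\infty$.

Let $\mathcal C$ be the set of $(b,y)$ such that $b\in\Delta_r$, $\|y_k\|_2\le b_k$, and the array $\theta_k=y_k^2/b_k$ satisfies (10). Here $0/0=0$. On the cone $\|y_k\|_2\le b_k$, each entry of $y_k^2/b_k$ is continuous and convex. So $\mathcal C$ is compact and convex, and it contains $Y(\mathcal V)$. Differentiating along segments in this cone gives
$$\|\Delta(y_k^2/b_k)\|_1\le2\|\Delta y_k\|_2+|\Delta b_k|\le\sqrt5\,\|\Delta(b,y)\|_2 .$$

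Now take the Euclidean projection of $Y(F)$ onto $\mathcal C$, and pass to $(b,\theta)$. This maps black boxes into $\mathcal S$ with $\rho\le5\sqrt{d_\infty}$. It sends each $G\in\mathcal V$ to $(b,\theta(G))$.

**Part (a), Step 2: restoring the constraints.** We shrink the rows and add a rank-one correction, as in the rounding of Altschuler et al. (2017). To avoid dependence on $r$, we first equalize the unused mass of the labels. For $(b,\theta)\in\mathcal S$, put
$$\kappa=\max_k(b_k-\|\theta_k\|_1),\qquad \mu_k=(b_k-\kappa)_+,\qquad c_k=\min(b_k,\kappa),\qquad c=\sum_kc_k .$$
Since $\mu_k\le\|\theta_k\|_1$, we can scale $\theta_k$ down to a row $\tilde\theta_k$ of mass $\mu_k$. Let $\tilde a_{kj}=\tilde\theta_{kj+}-\tilde\theta_{kj-}$ and $e=\sum_k\tilde a_k$. By (10),
$$\|e\|_1=2\sum_j\max_\pm\sum_k\tilde\theta_{kj\pm}-\sum_k\mu_k\le1-\sum_k\mu_k=c .$$

Set $w=e/c$, with $w=0$ if $c=0$, so that $\|w\|_1\le1$. Output the surrogate with intercept $b$ and rows
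$$a_k=\tilde a_k-c_kw .$$
It satisfies (1). At $(b,\theta(G))$ we have $\kappa=0$, so the output is $G$.

Consider two inputs at distance $\rho$, ordered so that $\kappa\le\kappa'$. Then $|\Delta\kappa|\le2\rho$, $|\Delta c_k|\le2\rho$ and $|\Delta\mu_k|\le3\rho$. Nonzero vectors satisfy
$$\Big\|\frac u{\|u\|_1}-\frac{u'}{\|u'\|_1}\Big\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}. \tag{11}$$
It follows that $\|\Delta\tilde a_k\|_1\le\|\Delta\tilde\theta_k\|_1\le5\rho$. If $\mu_k$ or $\mu_k'$ is zero, this bound is immediate.

We claim that $\kappa\|\Delta w\|_1\le16\rho$. This is clear if $\kappa\le2\rho$. Otherwise, let $I$ be the set of labels with $\mu_k>0$ or $\mu_k'>0$. Each $k\in I$ has $b_k\ge\kappa-\rho\ge\kappa/2$, so $c\ge|I|\kappa/2$. Only labels in $I$ contribute to $\Delta e$ and to $\Delta c=-\sum_k\Delta\mu_k$. Therefore
$$\|\Delta w\|_1\le\frac{\|\Delta e\|_1+|\Delta c|}c\le\frac{8\rho|I|}c\le\frac{16\rho}\kappa ,$$
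which proves the claim.

Since $c_k\le\kappa$, we obtain
$$|\Delta b_k|+\|\Delta a_k\|_1\le(1+5+16+2)\rho=24\rho .$$
Combining this with Step 1 proves (a).

**Part (b).** For a uniform mask $x$, let $b=\mathbb EF(x)$ and $a_{kj}=\mathbb E[x_jF_k(x)]$. Put $\hat b_k=\max(b_k,\|a_k\|_1)$. The affine map $\hat b+Ax$ is nonnegative, and its total mass is the constant $\sum_k\hat b_k\ge1$. Dividing by this constant defines an exact valid explainer.

A perturbation of size $\epsilon$ gives $\sum_k\|\Delta a_k\|_1\le f\epsilon$ and $\|\Delta\hat b\|_1\le(f+1)\epsilon$. The bound now follows from (11).

**Part (c).** Put $\Lambda=\ln(2fr)$. On $\mathcal P$, the function
$$E(\theta)=\Lambda+\sum\theta_{kj\pm}\ln\theta_{kj\pm}$$
takes values in $[0,\Lambda]$. By Pinsker's inequality, it is $1$-strongly convex in $\ell_1$. With $\nu$ as in A.4, choose a minimizer $\theta_F\in\mathcal P$ of
$$J_F(\theta)=d_1(F,L\theta)+\nu(F)E(\theta)/\Lambda ,$$
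and set $\Phi(F)=L\theta_F$. Then $d_1(F,\Phi(F))\le2\nu(F)$. So $\Phi$ is exact, valid and $1/300$-faithful.

Let $d_1(P,Q)\le\epsilon$ and $\nu=\nu(P)\ge\nu(Q)$. The triangle inequality gives $d_1(\Phi(P),\Phi(Q))\le4\nu+\epsilon$. Also $|J_P-J_Q|\le2\epsilon$ everywhere, so strong convexity gives
$$\frac\nu{2\Lambda}\|\theta_P-\theta_Q\|_1^2\le J_P(\theta_Q)-J_P(\theta_P)\le4\epsilon .$$
Since $d_1(L\theta,L\theta')\le2\|\theta-\theta'\|_1$, we obtain the second bound $d_1(\Phi(P),\Phi(Q))\le\sqrt{32\epsilon\Lambda/\nu}$.

Use the first bound if $\nu\le(2\epsilon\Lambda)^{1/3}$, and the second otherwise. In both cases the distance is at most $4(2\epsilon\Lambda)^{1/3}+\epsilon\le7(\epsilon\Lambda)^{1/3}$. ∎

### A.6. Proofs of the corollary and properties

**Corollary 3.5.** Black boxes satisfy $d_\infty\le d_p\le2^{1/p}d_\infty^{1-1/p}$, so Theorem 3.4(a) handles $p>1$.

Suppose $p=1$ and $\min(f,r)\le C$ on $\mathcal D$. When $f\le C$, use part (b). When $r\le C$, use part (a) together with $d_1\le r\,d_\infty$.

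Finally, suppose $p=1$, $\min(f,r)$ is unbounded, and the stated explainers exist. They are all $\delta$-faithful for some common $\delta>0$. By Theorem 3.2, the supremum of their moduli is at least $\delta/25$ for every $\epsilon\in(0,1]$. This is a contradiction. ∎

**Property 3.6.** By Jensen's inequality, $F\mapsto\mathbb E\Phi(F)$ is a $\delta$-faithful explainer. Apply Theorem 3.2 to it, and then apply Jensen's inequality again. ∎

**Property 3.7.** Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(\pi(h)\|\pi(h'))\le\mathbb E\,\frac{(h-h')^2}{4-h'^2}\le\tfrac13\|h-h'\|_{L^2}^2 .$$
By (4), both inequalities in (5) hold for the new discrepancy, with the arguments in either order. By Pinsker's inequality, this discrepancy is at least $d_1$. Step 4 of A.3 therefore applies unchanged. ∎

**Property 3.8.** Embed either ball isometrically in a space $\ell_\infty(I)$. Suppose there is a retraction onto the ball with nondecreasing modulus $\omega$, where $\omega(t)\to0$ as $t\to0$. Fix $N\ge3$ with $\omega(N^{-1/2})\le1/8$. For any $R$, regard the matrices $T_z$ as finite-rank operators.

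Give the edges of $H$ length $1/R$, and attach leaves $z^\circ$ by edges of length $N^{-1/2}$. By Lemma A.1, the map $z^\circ\mapsto T_z$ is $1$-Lipschitz. Real-valued Lipschitz functions extend with the same constant, so this map extends coordinatewise to a $1$-Lipschitz map into $\ell_\infty(I)$.

Applying the retraction yields operators $S_z$ with
$$\|S_z-T_z\|\le1/8,\qquad \|S_z-S_v\|\le\omega(1/R)\quad(v\sim z).$$
In the complex case, take real parts of the matrix entries. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{v\sim z}\big(S_z(z,v)-S_z(v,z)\big)\ge\frac{\sqrt N}2-\frac{2\sqrt N}8=\frac{\sqrt N}4 .$$
Lemma A.2 gives $\omega(1/R)\ge1/(4\sqrt N)$ for every $R$, which contradicts $\omega(t)\to0$. ∎
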